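# Decoy commitments and partial reputation in security games

Claude

*Autonomous unpublished manuscript*

## Abstract

Should a leader whose play is being learned make it easy or hard to learn? In a large security game she can do both at once, by choosing the correlations between targets. We study a follower who best-responds to the empirical average of $N$ deployments. For identical resources that each guard one target or stay idle, we give a closed formula for the optimal payoff, and a commitment that attains it. Under a fixed margin condition on the follower's payoffs, both are accurate to $O(\sqrt{\log N/N})$, *whatever the numbers of targets and resources*. This covers the regime where the optimum is far above the Stackelberg payoff, and it yields a polynomial-time additive approximation scheme for these games. We also find the worst-case shortfall from the Stackelberg payoff over games of all sizes whose Stackelberg target has a fixed margin. It is $\Theta(\sqrt{\log N/N})$ for matroid constraints, $\Theta(N^{-1/3})$ for perfect conflict graphs, and $\Theta(1)$ for arbitrary schedules.

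## 1 Introduction

A defender who randomizes her deployments is known to attackers only through a finite record. Muthukumar and Sahai [2017, 2019] call this a *partial reputation*. They show that, in nondegenerate games, its value approaches the Stackelberg payoff once the number of observations $N$ is large compared with the *effective dimension* of the game. In a security game this dimension is the number of targets, because ideal payoffs depend only on the probability that each target is covered.

Two commitments with the same coverage probabilities are therefore the same point of the effective strategy space. They need not be equally easy to learn. We ask what the leader gains by choosing among them.

The gain can be most of the payoff range. Targets driven by one shared random number are all learned together, however many there are. Among many independently randomized targets, some will look far less guarded than they are. The leader can treat the targets she wants left alone in the first way, and a set of well-guarded *decoys* in the second. For identical single-target resources, and under a margin condition, we show that no correlation structure does appreciably better. We then determine how quickly a commitment can be revealed under richer constraints, where a cube-root law appears.

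**Related work** An et al. [2012] formulated security games with limited surveillance as a non-convex program and proposed heuristics. For zero-sum games, Blum et al. [2014] showed that the Stackelberg commitment is within $O(\sqrt{\log(rsN)/N})$ of optimal, given $r$ resources with schedules of size $s$. They also gave exponentially large games in which the gap is constant. Their union bound and examples are the closest precursors of our decoys.

For general-sum games with effective dimension $m$ and $n$ follower actions, Muthukumar and Sahai [2019] bound the gain over Stackelberg by $O(n\sqrt{m/N})$. They bound the loss by roughly $(m/N)^p$ for $p<1/2$, with game-dependent constants, and they raise the question of an approximation scheme. For fixed $N$, all these guarantees become vacuous as the game grows. Ours do not, and they identify the value of each individual game.

The circular sampling we use is Madow's [1949] systematic sampling, known in security games as comb sampling (Tsai et al. [2010]). For matroids its existence follows from a theorem of van den Heuvel and Thomassé [2012]. Xu et al. [2018] also compare commitments with equal coverage. They recommend maximum entropy because their attacker sees part of the *current* deployment, while ours sees only past ones. The function $U$ below is the upper confidence bound familiar from bandit problems (Garivier and Cappé [2011]).

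**Problem formulation** There are $m$ targets. The leader's pure strategies, or *deployments*, form a family $\mathcal S$ of subsets of $[m]$. It contains all singletons and is closed under taking subsets. Let $K$ be the convex hull of its indicator vectors.

If target $i$ is attacked while covered with probability $c$, the leader gets $a_i(c)$ and the follower gets $b_i(c)$. Both are affine maps from $[0,1]$ to $[0,1]$, hence 1-Lipschitz. Each $a_i$ is nondecreasing and each $b_i$ is strictly decreasing.

A commitment is a distribution $\mu$ on $\mathcal S$, with coverage vector $x\in K$. The follower sees $N$ independent deployments, forms the empirical coverage $\widehat X$, and attacks a target $J$ maximizing $b_i(\widehat X_i)$. Ties follow any fixed priority order on pairs (target, observed count). Put
$$f_N(\mu)=\mathbb E\,a_J(x_J),\qquad f_N^*=\max_\mu f_N(\mu).$$
Let $f_\infty^*$ be the Stackelberg payoff with ties broken for the leader. Throughout, $N\ge3$ and
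$$\delta=\sqrt{\log N/N}.$$

A game has *$L$ resource types* if there are $r_\ell$ units of type $\ell\in[L]$, each of which guards one target from a list $E_\ell$ or stays idle (Korzhyk et al. [2010]). Identical resources are the case $L=1$.

Let $\tau_0=\min_{x\in K}\max_i b_i(x_i)$, attained at $x^0$. For a level $\tau$, define
$$\mathcal T(\tau)=\{i:b_i(0)\ge\tau\},\qquad c_i(\tau)=\max\{c\in[0,1]:b_i(c)\ge\tau\}\quad(i\in\mathcal T(\tau)).$$
Write $\mathrm{kl}(c,x)=c\log\frac cx+(1-c)\log\frac{1-c}{1-x}$ and $U(c,\beta)=\max\{x\in[0,1]:\mathrm{kl}(c,x)\le\beta\}$. Our formula is
$$G_N(\tau)=\max_{\substack{D\in\mathcal S\\ \emptyset\ne D\subseteq\mathcal T(\tau)}}\ \min_{i\in D}\ a_i\!\left(U\Big(c_i(\tau),\frac{\log|D|}{N}\Big)\right).$$
Also put $G_\infty(\tau)=\max_{i\in\mathcal T(\tau)}a_i(c_i(\tau))$. Empty maxima are $0$.

It is standard that $f_\infty^*=G_\infty(\tau_0)$ (cf. Kiekintveld et al. [2009]). Indeed, a best response $i$ to any $x\in K$ has $x_i\le c_i(\tau_0)$. Conversely, lowering $x^0_i$ to $c_i(\tau_0)$ makes $i$ a best response.

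Target $i$ has *margin* $\gamma>0$ if $b_i(0)\ge\gamma+\max\{\tau_0,b_i(1)\}$. The game is *$\gamma$-regular* if every target in $\mathcal T(\tau_0)$ has margin $\gamma$.

## 2 Main results (through examples and theorems)

Proofs are in the appendix. Our examples use two kinds of target:

| | follower's payoff $b(c)$ | leader's payoff $a(c)$ |
|---|---|---|
| asset | $1-c$ | $0$ |
| trap | $\frac34-\frac c2$ | $c$ |

**(Non)-robustness of standard implementations** Take $k$ traps, $8k$ assets and $9k/2$ identical resources, with $k$ even. The game is $\frac14$-regular and $\tau_0=f_\infty^*=\frac12$.

* If coverage indicators are pairwise nonpositively correlated, the leader gets at most $4^N/(2k)$, whatever the coverage probabilities. This includes maximum-entropy sampling of sets of a fixed size.
* Comb sampling gets at most $\frac12+3\delta$.
* The optimum is $\frac12+\frac12\sqrt{1-k^{-2/N}}+O(\delta)$.

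For $1\ll N\ll\log k$, these three quantities tend to $0$, $\frac12$ and $1$.

**Decoy commitment constructions** We reserve at most a $\delta$ fraction of the resources for independently randomized decoys. Everything else is driven by one random point on a circle. The first two theorems need no margin assumption.

**Theorem 1.** *In every game with $L$ resource types, an explicit commitment $\mu$ satisfies*
$$f_N(\mu)\ge G_N(\tau_0+5\delta)-3\delta-\sqrt{\frac{\log L}{2N}}.$$

**Guarantees on the best possible payoff** No other use of correlation can improve much on the formula, even with arbitrary schedules.

**Theorem 2.** *For every deployment family $\mathcal S$, we have $f_N^*\le G_N(\tau_0)+3\delta$.*

**Corollary 1.** *In a $\gamma$-regular game with $L$ resource types,*
$$|f_N^*-G_N(\tau_0)|\le\frac{13\delta}{\gamma^2}+\sqrt{\frac{\log L}{2N}}.$$
*For $L=1$ and fixed $\gamma,\varepsilon>0$, a sampler for a commitment with payoff at least $f_N^*-\varepsilon$ can be computed in time polynomial in the size of the game and $\log N$.*

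The term in $L$ cannot be dropped. Take $L$ sites, each with one asset, one trap and its own single unit. Then $G_N(\tau_0)\to1$ as $L\to\infty$. But a trap with coverage above $4/5$ leaves its asset with coverage below $1/5$. By Hoeffding's inequality, that asset then looks better than every trap with probability at least $1-e^{-N/200}$. Hence $f_N^*\le\max\{4/5,e^{-N/200}\}$.

The theorems also solve large random ensembles, whose small versions are the usual simulation benchmark. Draw $b_i(0),a_i(1)$ uniformly from $[\frac12,1]$ and $b_i(1),a_i(0)$ uniformly from $[0,\frac12]$, all independently. Give the leader $\lfloor\alpha m\rfloor$ identical resources, where $0<\alpha<\frac12$. Let $\tau_\alpha\in(\frac12,1)$ solve $\mathbb E\,c_i(\tau)=\alpha$, with $c_i(\tau)=0$ for $i\notin\mathcal T(\tau)$.

**Corollary 2.** *In this ensemble, if $m,N\to\infty$ and $(\log m)/N\to\beta\in[0,\infty)$, then*
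$$f_N^*\to\tfrac12+\tfrac12\,U(2-2\tau_\alpha,\beta)\quad\text{in probability}.$$

At $\beta=0$ this is the limiting Stackelberg payoff. It increases strictly with $\beta$ and tends to the largest possible payoff.

**The speed of revelation under other constraints** Finally, we ask how many observations secure the Stackelberg payoff when the size of the game is unrestricted.

**Theorem 3.** *Fix $0<\gamma\le\frac14$. Consider games, with any number of targets, in which some target attaining $G_\infty(\tau_0)$ has margin $\gamma$. For all sufficiently large $N$, the supremum of $f_\infty^*-f_N^*$ is:*

*(a) between $\delta/4$ and $6\delta/\gamma$, if $\mathcal S$ ranges over the independent-set families of matroids;*

*(b) between $N^{-1/3}/48$ and $9N^{-1/3}/\gamma$, if $\mathcal S$ ranges over the stable-set families of perfect graphs;*

*(c) at least $1/2$, if $\mathcal S$ is arbitrary.*

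Part (a) covers any number of resource types. Its lower bound uses a regular game with one unit, where $G_N=G_\infty$. So the order $\delta$ in Corollary 1 is also optimal.

The upper bound in (b) covers one patroller on any network over any time horizon. Here targets are place-time pairs, deployments are chains in the reachability order, and incomparability graphs are perfect. We do not know the exact exponent for this subclass.

## A Proofs

### A.1 Preliminaries

Since $N\ge3$, we have $3/N^2\le1/N\le\delta<1$. We use two standard bounds for $Y\sim\mathrm{Bin}(N,x)$:
$$\Pr(Y\le Nc)\le e^{-N\mathrm{kl}(c,x)}\quad(c\le x),\qquad \Pr(Y=Nc)\ge\frac{e^{-N\mathrm{kl}(c,x)}}{N+1}\quad(Nc\in\{0,\dots,N\}).\tag{1}$$
We also use McDiarmid's [1989] inequality. If changing one of $N$ independent samples changes $Z$ by at most $1/N$, then each tail of $Z-\mathbb EZ$ beyond $\varepsilon$ has probability at most $e^{-2N\varepsilon^2}$.

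**Lemma 1.** *(i) If $c\le y\le z$, then $\mathrm{kl}(c,z)\ge\mathrm{kl}(c,y)+2(z-y)^2$. Hence $U(c,\beta+h)\le U(c,\beta)+\sqrt{h/2}$.*

*(ii) If $0<c\le c'$, then $0\le U(c',\beta)-U(c,\beta)\le(c'-c)/c$.*

*Proof.* For $x\ge c$ we have $\partial_x\mathrm{kl}(c,x)=\frac{x-c}{x(1-x)}\ge4(x-c)$. Integrating from $y$ to $z$ gives the first claim. The second follows because $\mathrm{kl}(c,U(c,\beta))=\beta$ for $c<1$, while $U(1,\beta)=1$.

Joint convexity of $\mathrm{kl}$ makes $U(\cdot,\beta)$ concave. It attains its maximum at $1$, so it is nondecreasing. Its slope to the right of $c$ is at most $(U(c,\beta)-U(0,\beta))/c\le1/c$. ∎

An *arc commitment* gives each target $i$ a half-open arc of length $x_i$ on the circle $\mathbb R/\mathbb Z$. It draws one uniform point and covers the targets whose arcs contain it. Comb sampling is a special case.

The empirical distribution function $F_N$ of $N$ uniform points satisfies $\Pr(\sup_y|F_N(y)-y|>\varepsilon)\le2e^{-2N\varepsilon^2}$ (Massart [1990]). An arc has two endpoints, so every arc commitment satisfies
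$$\Pr\big(\|\widehat X-x\|_\infty>2\delta\big)\le2/N^2.\tag{2}$$

**Lemma 2.** *In a game with $L$ resource types, every $x\in K$ has an arc commitment, computable in polynomial time.*

*Proof.* Choose a fractional assignment $w_{\ell i}\ge0$, supported on $i\in E_\ell$, with $\sum_\ell w_{\ell i}=x_i$ and $\sum_iw_{\ell i}\le r_\ell$. Shift weight around cycles, preserving these sums, until the bipartite support is a forest. Root each tree.

Give edge $\ell i$ an arc of length $w_{\ell i}$ as follows. At a root, lay the arcs of its edges end to end. At any other vertex, lay the arcs of its child edges end to end, starting where the arc of its parent edge ends.

At target $i$ the arcs are disjoint, and their union is one arc of length $x_i$. At type $\ell$ they are consecutive with total length at most $r_\ell$, so no point lies in more than $r_\ell$ of them. Every point thus specifies a feasible assignment of units. ∎

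**Lemma 3.** *Suppose every $x\in K$ admits a commitment whose coverage is at least $x_i-\eta'$ at each target and for which $\Pr(\|\widehat X-x\|_\infty>\eta)\le p$. Then for every $\tau>\tau_0+2\eta$, some such commitment earns at least $G_\infty(\tau)-\eta'-p$.*

*Proof.* We may assume $\mathcal T(\tau)\neq\emptyset$. Let $t$ attain $G_\infty(\tau)$. Since $b_t(x^0_t)\le\tau_0$, we have $c_t(\tau)\le x_t^0$. Lower $x_t^0$ to $c_t(\tau)$ and apply the hypothesis to the resulting point of $K$. With probability at least $1-p$, target $t$ has apparent value at least $\tau-\eta$ and all others have at most $\tau_0+\eta$. Then $J=t$. ∎

### A.2 Proof of Theorem 1

Put $\tau=\tau_0+5\delta$ and $g=G_N(\tau)$. We may assume $g>0$. Let $D$ attain $g$, and write
$$k=|D|,\qquad c_i=c_i(\tau),\qquad M=LN^8,\qquad \lambda=\sqrt{\frac{\log M}{2N}}\le2\delta+\sqrt{\frac{\log L}{2N}}.$$
It suffices to earn $g-\lambda-3/N^2$.

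If $k\le M$, Lemma 1(i) gives $U(c_i,\log k/N)\le c_i+\lambda$. So $G_\infty(\tau)\ge g-\lambda$, and Lemmas 2 and 3 together with (2) finish the proof. Assume from now on that $k>M$.

*The commitment.* Fix an assignment of units that covers $D$. Some type $\ell$ serves at least $k/L$ of its targets. Choose
$$k'=\lfloor\delta k/L\rfloor\ge\delta k/(2L)$$
of these targets as decoys, and give each its own unit of type $\ell$. Cover decoy $i$, independently of everything else, with probability
$$y_i=\max\{c_i,\ U(c_i,\log k/N)-\lambda\}.$$
Then $a_i(y_i)\ge g-\lambda$ for every decoy.

Since $k'\le\delta r_\ell$, at least a $1-\delta$ fraction of each type remains. Scale a fractional assignment for $x^0$ by $1-\delta$ and delete the decoys. The construction in Lemma 2 then covers each remaining target with probability $(1-\delta)x_i^0$, using only the remaining units.

*The other targets are revealed.* By (2), with probability at least $1-2/N^2$ every non-decoy has apparent value at most $\tau_0+3\delta$.

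*Some decoy is misjudged.* Let $\bar c_i=\lceil Nc_i\rceil/N$. We claim that every decoy satisfies
$$\Pr(\widehat X_i\le\bar c_i)\ge\frac{M}{(N+1)k}.$$
If $y_i\le\bar c_i$, stochastic monotonicity and (1) give the larger bound $1/(N+1)$. Otherwise $c_i\le\bar c_i<y_i=U(c_i,\log k/N)-\lambda$. Lemma 1(i) then gives
$$\mathrm{kl}(\bar c_i,y_i)\le\mathrm{kl}(c_i,y_i)\le\frac{\log k}{N}-2\lambda^2=\frac{\log(k/M)}{N},$$
and the claim follows from (1).

By independence, the probability that no decoy has $\widehat X_i\le\bar c_i$ is at most
$$\exp\Big(-\frac{k'M}{(N+1)k}\Big)\le\exp\Big(-\frac{\delta N^8}{2(N+1)}\Big)\le N^{-2}.$$
A decoy with $\widehat X_i\le\bar c_i$ has apparent value at least $\tau-1/N\ge\tau_0+4\delta$. So with probability at least $1-3/N^2$ the attacked target is a decoy, and the leader gets at least $g-\lambda$. ∎

### A.3 Proof of Theorem 2

Put $g=G_N(\tau_0)$, $c_i=c_i(\tau_0)$ and $\lambda=2\delta$. We may assume $\lambda<1$. Fix a commitment $\mu$ with coverage $x$.

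The empirical coverage always lies in $K$, so $b_J(\widehat X_J)\ge\tau_0$. Thus $J\in\mathcal T(\tau_0)$ and $\widehat X_J\le c_J$ on every sample. Let
$$H=\{i\in\mathcal T(\tau_0):a_i(x_i)>g+\lambda\}.$$
It suffices to show that $\Pr(J\in H)\le\delta$.

Singletons are deployments, so $a_i(c_i)\le g$. Hence $x_i>c_i+\lambda$ for $i\in H$. Define $\rho_i=N\,\mathrm{kl}(c_i,x_i-\lambda)$. Since $\mathrm{kl}(c,y)\le-\log(1-y)$ for $c\le y$, we have $\rho_i\le N\log(1/\lambda)<N^2$. Partition $H$ into the sets
$$H_j=\{i\in H:j-1\le\rho_i<j\},\qquad j=1,\dots,N^2.$$

Suppose $H_j$ is nonempty. A deployment drawn from $\mu$ contains more than $\lambda|H_j|$ of its members on average. So some deployment $D\subseteq H_j$ has $|D|>\lambda|H_j|$. If $|D|\ge e^j$, then every $i\in D$ has $U(c_i,\log|D|/N)\ge x_i-\lambda$. But $a_i(x_i-\lambda)>g$, which contradicts the definition of $g$. Therefore $|H_j|<e^j/\lambda\le Ne^j$.

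By (1) and Lemma 1(i), each $i\in H_j$ satisfies
$$\Pr(\widehat X_i\le c_i)\le e^{-\rho_i-2N\lambda^2}\le e^{1-j}N^{-8}.$$
Summing over $i$ and $j$ gives $\Pr(J\in H)\le eN^{-5}\le\delta$. ∎

### A.4 Proof of Corollary 1

Let $0\le\eta\le\gamma/2$. Regularity gives $\mathcal T(\tau_0+\eta)=\mathcal T(\tau_0)$. On this set, $c_i(\tau_0+\eta)\ge\gamma/2$ and $c_i(\tau_0)-c_i(\tau_0+\eta)\le\eta/\gamma$. By Lemma 1(ii),
$$G_N(\tau_0+\eta)\ge G_N(\tau_0)-2\eta/\gamma^2.$$
For $\eta>\gamma/2$ this inequality is trivial. Taking $\eta=5\delta$ and applying Theorems 1 and 2 proves the estimate.

Now let $L=1$, with $r$ units.

*Large $N$.* The commitment of Theorem 1 is within $16\delta/\gamma^2$ of optimal. To build it, find $x^0$ by linear programming. Then find $D$ by sorting the numbers $a_i(U(c_i,\log k/N))$ for each $k\le\min\{r,m\}$. Bisection evaluates $U$ from below to accuracy $1/N$. This costs $O(1/N)$ in payoff and only makes decoys more attractive. We have therefore handled all $N$ above a constant $N_0(\gamma,\varepsilon)$.

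*Small $N$.* For $N\le N_0$ we sparsify by sampling, as in Lipton et al. [2003]. Since $a_i$ is affine, $f_N(\mu)=\mathbb E\,a_J(\mathbf 1\{J\in S_{N+1}\})$, where $S_{N+1}$ is one further draw. Let $\nu$ be uniform on a list of $q=\lceil(N+1)^2/\varepsilon\rceil$ independent draws from an optimal $\mu$. With probability at least $1-\varepsilon$, the $N+1$ draws from $\nu$ use distinct list positions, and they are then independent draws from $\mu$. So some list of $q$ deployments earns at least $f_N^*-\varepsilon$.

We find the best list exactly. A list gives each target a pattern in $\{0,1\}^q$, with at most $r$ ones in each position. Enumerate the attacked target for each of the $q^N$ histories, together with the patterns of these targets. There are polynomially many choices, and each determines the payoff.

Discard a choice if a designated target loses to another enumerated target on its history. Allow each remaining target exactly those patterns that lose to the designated target on every history. Dynamic programming over the load vector in $\{0,\dots,r\}^q$ decides whether allowed patterns fit the budget. Return the best feasible choice. ∎

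### A.5 Proofs for the example and Corollary 2

*The example.* At least $2k$ assets have coverage at most $3/4$. Let $Y$ count those among them that are never observed covered. Then $\mathbb EY\ge2k\,4^{-N}$. Nonpositive pairwise correlations pass to these events, so $\operatorname{Var}Y\le\mathbb EY$. Chebyshev's inequality gives $\Pr(Y=0)\le4^N/(2k)$. If $Y>0$, an asset has apparent value $1$, so no trap is attacked.

Every commitment has $a_J(\widehat X_J)\le f_\infty^*$ on every sample. So $f_N(\mu)\le f_\infty^*+\mathbb E\|\widehat X-x\|_\infty$, and (2) gives the second claim.

The third claim is Corollary 1, with $D$ the set of traps and $U(\frac12,\beta)=\frac12+\frac12\sqrt{1-e^{-2\beta}}$. ∎

*Corollary 2.* On $[\frac12,1]$, the function $\mathbb E\,c_i(\tau)$ decreases continuously and strictly from $\frac12$ to $0$. For such $\tau$, we have $\tau_0\le\tau$ exactly when $\sum_ic_i(\tau)\le\lfloor\alpha m\rfloor$. The law of large numbers gives $\tau_0\to\tau_\alpha$ in probability.

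Every target has $c_i(\tau)\le2-2\tau$ and $a_i(c)\le(1+c)/2$, and every deployment has at most $m$ targets. Theorem 2 and the continuity of $U$ from Lemma 1 give the upper bound.

For the lower bound, fix a small $\eta>0$. With probability tending to one, $\tau_0+5\delta\le\tau_\alpha+\eta$, and a fixed positive fraction of the targets satisfy
$$c_i(\tau_\alpha+\eta)\ge2-2\tau_\alpha-3\eta,\qquad a_i(c)\ge(1+c)/2-\eta\ \text{ for all }c.$$
They contain a deployment $D$ of size $\Omega(m)$, for which $\log|D|/N\to\beta$. Apply Theorem 1 and let $\eta\to0$. ∎

### A.6 Proof of Theorem 3

The margin assumption gives
$$G_\infty(\tau_0+\eta)\ge f_\infty^*-\eta/\gamma\qquad(\eta\ge0).\tag{3}$$
Indeed, for $\eta\le\gamma$ the Stackelberg target $t$ stays in $\mathcal T(\tau_0+\eta)$, and $c_t$ falls by at most $\eta/\gamma$. For larger $\eta$ the bound is trivial.

**(a) Upper bound.** We use Theorem 2.1 of van den Heuvel and Thomassé [2012]:

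> Let $Q$ be a positive integer, and let nonnegative integer weights $w_i$ on a loopless matroid satisfy $\sum_{i\in A}w_i\le Q\operatorname{rank}(A)$ for all $A$. Then each element $i$ can be given $w_i$ cyclically consecutive points of $\mathbb Z/Q\mathbb Z$ so that the elements at each point are independent.

For $x\in K$, take $Q=N^2$ and $w_i=\lfloor Qx_i\rfloor$. This gives an arc commitment with coverage within $N^{-2}$ of $x$. By (2), Lemma 3 applies with $\eta=2\delta+N^{-2}$, $\eta'=N^{-2}$, $p=2N^{-2}$ and $\tau=\tau_0+5\delta$. By (3), the loss is at most $6\delta/\gamma$.

**(a) Lower bound.** Take two targets and one unit, with $b_1(c)=b_2(c)=1-c$, $a_1(c)=c$ and $a_2=0$. Then $f_\infty^*=\frac12$ and
$$f_N(\mu)\le x_1\Pr(\mathrm{Bin}(N,x_1)\le N/2).$$
We show that this is at most $\frac12-\delta/4$ for large $N$. That is clear if $x_1\le\frac12-\delta/4$. If $x_1\ge\frac12+\delta$, the probability is at most $N^{-2}$. In between, monotonicity and the Berry–Esseen theorem give
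$$\Pr(\mathrm{Bin}(N,x_1)>N/2)\ge1-\Phi\big((\tfrac12+o(1))\sqrt{\log N}\big)-O(N^{-1/2})=N^{-1/8+o(1)}.$$
The payoff is then at most $(\frac12+\delta)(1-N^{-1/8+o(1)})<\frac12-\delta/4$.

**(b) Upper bound.** Let $q=\lceil N^{1/3}\rceil\le2N^{1/3}$. Given $x\in K$, replace each vertex $i$ by a clique of $\lfloor qx_i\rfloor$ copies. The new graph is perfect, by the replication lemma of Lovász [1972]. Its clique number is at most $q$, so it is $q$-colourable. A uniformly chosen colour class gives a commitment with coverage $x_i'=\lfloor qx_i\rfloor/q$.

Let $V$ be the total variation distance between the empirical and true distributions of the colour. Then $\|\widehat X-x'\|_\infty\le V$ and $\mathbb EV\le\frac12\sqrt{q/N}$. Also $\delta\le1.1N^{-1/3}$. By McDiarmid's inequality, with probability at least $1-N^{-2}$,
$$\|\widehat X-x\|_\infty\le\frac1q+\frac12\sqrt{q/N}+\delta\le3N^{-1/3}.$$
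Lemma 3 with $\tau=\tau_0+7N^{-1/3}$, followed by (3), bounds the loss by $9N^{-1/3}/\gamma$.

**(b) Lower bound.** Keep $q=\lceil N^{1/3}\rceil$, and take $N\ge4q$. The graph consists of:

* a clique on $[q]$;
* a vertex $h_T$ for each $T\subseteq[q]$, adjacent to $h_{T^c}$ and to every $i\in[q]\setminus T$;
* an isolated vertex $t$.

Each set $[q]\cup\{h_T,h_{T^c}\}$ is a union of two cliques. It therefore induces the complement of a bipartite graph, which is perfect. Gluing along a clique and adding an isolated vertex both preserve perfection, so the whole graph is perfect.

Set $x_i^0=1/q$, $x^0_{h_T}=|T|/q$ and $x_t^0=\frac12$. This coverage is feasible: choose $i$ uniformly, cover $i$ and every $h_T$ with $T\ni i$, and toss a coin for $t$. For every vertex $v$ let
$$b_v(c)=\tfrac12+\tfrac12(x_v^0-c).$$
Let $a_t(c)=c$ and let every other $a_v$ be zero. The clique has total coverage at most $1$, so $\tau_0=\frac12$. Thus $f_\infty^*=\frac12$, and $t$ has margin $\frac14$.

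Define $Z=\max_{v\ne t}(x_v^0-\widehat X_v)$. We claim that every commitment has
$$\mathbb EZ\ge N^{-1/3}/16.\tag{4}$$

If some $i\in[q]$ has $x_i<1/(2q)$, then $\mathbb EZ\ge1/(2q)$ and (4) holds. So assume $x_i\ge1/(2q)$ throughout the clique.

Enlarging deployments can only decrease $Z$. We may therefore assume that each deployment contains exactly one vertex from each pair $\{h_T,h_{T^c}\}$. The deviations within a pair then sum to zero, so $Z\ge|\widehat X_{h_T}-x^0_{h_T}|$ for all $T$. Moreover, a deployment containing $i\in[q]$ contains exactly those $h_T$ with $T\ni i$.

Form a second sample as follows. Keep each observed deployment that misses the clique. Redraw each of the others independently from $\mu$ conditioned on meeting the clique. The second sample has the same law as the first, and we mark its statistics with primes.

Put $W_i=N(\widehat X_i-\widehat X_i')$ for $i\in[q]$. Then $\sum_iW_i=0$ and $\widehat X_{h_T}-\widehat X'_{h_T}=\frac1N\sum_{i\in T}W_i$. Choosing $T=\{i:W_i>0\}$ gives
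$$Z+Z'\ge\frac1{2N}\sum_i|W_i|.$$

Let $s=\sum_{i\in[q]}x_i\le1$. Each $W_i$ is a sum of $N$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability
$$\frac{2x_i(s-x_i)}{s}\ge2\cdot\frac1{2q}\cdot\frac{q-1}{2q}\ge\frac1{4q}.$$
So its variance $\sigma_i^2$ is at least $N/(4q)\ge1$, and $\mathbb EW_i^4\le\sigma_i^2+3\sigma_i^4\le4\sigma_i^4$. Hölder's inequality gives
$$\mathbb E|W_i|\ge\frac{(\mathbb EW_i^2)^{3/2}}{(\mathbb EW_i^4)^{1/2}}\ge\frac{\sigma_i}{2}\ge\frac14\sqrt{N/q}.$$
Hence $\mathbb EZ\ge\frac1{16}\sqrt{q/N}$, which proves (4).

Now put $\varepsilon=N^{-1/3}/48$. The leader's payoff is $x_t\Pr(J=t)$. If $x_t\le\frac12-\varepsilon$, we are done, so suppose otherwise. An attack on $t$ requires $Z\le\frac12-\widehat X_t$. This forces either $\widehat X_t\le x_t-\varepsilon$ or $Z\le2\varepsilon\le\mathbb EZ-\varepsilon$. By McDiarmid's inequality, $\Pr(J=t)\le2e^{-2N\varepsilon^2}$, which tends to zero. Thus $f_N^*\le\frac12-\varepsilon$ for large $N$.

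**(c)** Take one trap $t$, and an asset $h_T$ for each $N$-element set $T\subset[2N]$. The deployments are the subsets of the sets $\{t\}\cup\{h_T:T\ni j\}$, for $j\in[2N]$. Each covers at most half the assets, and a uniform $j$ covers every asset with probability $\frac12$. So $\tau_0=f_\infty^*=\frac12$, and $t$ has margin $\frac14$.

Any $N$ deployments are accounted for by at most $N$ indices $j$, and some $T$ avoids them all. The asset $h_T$ then has apparent value $1$, so the trap is never attacked. Hence $f_N^*=0$. ∎
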